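# Integer Programming against Nature in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player fixes the $n$ integer variables of a bounded system $Ax\le b$ in several stages, while $b$ is revealed in independent random increments. The aim is to maximize the probability of ending at a feasible point. We solve this problem up to an additive error $\varepsilon$, in randomized time $f(n,\varepsilon)$ times a fixed polynomial, provided the increments are log-concave and can be sampled. Neither the number of inequalities nor the dimension of the noise is fixed. The result extends to increments that depend affinely on a uniformly random integral point of a polytope of fixed dimension. The reason is that a sampled scenario tree, of size independent of $A$, has almost the right expected optimum. Against an adversary, the problem is NP-hard after a single increment (Nguyen and Pak, 2017).

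As an application, we consider any alternation of maxima and sums over the indicator function of the integral points of a rational polytope. We approximate its value within a *factor* $1\pm\varepsilon$, in randomized polynomial time for fixed dimension and fixed $\varepsilon$.

## 1 Introduction

We study the following *multistage stochastic integer programming* problem:

> Given a matrix $A\in\mathbb Z^{m\times n}$, a splitting $x=(x_0,\dots,x_T)$ of the variables, and independent random vectors $\xi_1,\dots,\xi_T\in\mathbb R^m$ with sum $b$, choose each integral block $x_t$ after seeing $\xi_1,\dots,\xi_t$ so as to maximize the probability of $Ax\le b$.

If an adversary takes the place of chance, one obtains sentences such as
$$\exists x_0\ \ \forall y_1\in Q_1\ \ \exists x_1\ \cdots\ \forall y_T\in Q_T\ \ \exists x_T:\quad Ax\le b_0+B_1y_1+\dots+B_Ty_T, \tag{1}$$
where all variables are integral and the $Q_t$ are rational polytopes.

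With a fixed number of variables, one quantifier block can be decided in polynomial time (Lenstra, 1983), and so can two (Kannan, 1990). Eisenbrand and Shmonin (2008) showed that, for two blocks, the right-hand side may even range over a polyhedron of arbitrary dimension. Kannan (1992) asked whether a third block can be added. Nguyen and Pak (2017a,b) proved that three blocks are NP-complete, and that further blocks climb the polynomial hierarchy.

We show that this hardness is confined to a small fraction of the adversary's moves, however many blocks there are.

Here is the idea. The algorithms for two blocks divide the right-hand sides into polynomially many regions, each with its own flat direction. If we may neglect right-hand sides of small total probability, a *constant* number of directions suffices, and this remains true for the slices on which one recurses. It follows that, for $T=1$, every first decision can be replaced by one that does almost as well on a given sample and is determined by constantly many scenarios. Such decisions cannot overfit. We may therefore reveal a constant number of sampled scenarios *before* the decision is taken. This exchange removes one stage and leaves a problem of the same kind, so it can be repeated.

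### Contributions of this paper

Suppose that the polyhedra $\{x:Ax\le b\}$ are bounded and that each increment has *type $q$*. This notion is defined below. Log-concave distributions in any dimension have type $0$, and the uniform distribution on the integral points of a polytope in $\mathbb R^q$ has type $q$.

Our main result, Theorem 4.4, says that a sampled scenario tree of size depending only on $n$, $q$ and $\varepsilon$ has expected optimum within $\varepsilon$ of the true optimum. Given samples, a policy that is optimal up to $\varepsilon$ can be executed in time $f(n,q,\varepsilon)$ times a fixed polynomial. In particular, if (1) is true and its system is bounded, then for fixed dimensions and fixed $\varepsilon$ a randomized polynomial strategy wins against uniformly random moves with probability at least $1-\varepsilon$. For $T=1$ and fixed $n,q$, the sample size is polynomial in $1/\varepsilon$. For larger $T$ our bounds are computable but very large.

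We then approximate, within a factor $1\pm\varepsilon$, the number
$$\max_{x_0}\sum_{y_1}\max_{x_1}\cdots\sum_{y_T}\max_{x_T}\ \mathbf 1_P(x_0,y_1,x_1,\dots,y_T,x_T), \tag{2}$$
where $P$ is a rational polytope and all variables are integral. The algorithm is randomized, and polynomial for fixed dimension and fixed $\varepsilon$ (Theorem 5.1).

Finally, Theorem 6.1 gives two limits. Error $1/\mathrm{poly}$ is NP-hard to achieve for increments of type $2$. For arbitrary distributions, even some constant error is NP-hard. Both statements hold with $n=2$.

### Related work

In fixed dimension, a single sum in (2) is computed exactly by Barvinok (1994), and a sum of maxima by Barvinok and Woods (2003). Optimizing a count is hard. Eisenbrand and Hähnle (2013) proved this for the minimum number of integral points in a translate of a polygon, and gave an approximation scheme for that problem.

The classical sample bounds for discrete stochastic programs grow with the logarithm of the number of feasible decisions (Kleywegt et al., 2002). See Lam and Li (2021) for bounds through VC dimension, and Cheng et al. (2026) for Lipschitz objectives. A sample size that grows with the data does not lead to a program in fixed dimension. Data-independent bounds based on Helly numbers are due to Calafiore and Campi (2005) and De Loera et al. (2015). They require each scenario to impose a *convex* constraint on the decision, which fails when further integer variables follow.

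Multistage *linear* programs are treated by Swamy and Shmoys (2012) and Forcier et al. (2021). Algorithms for explicitly listed integer scenarios, such as that of Eisenbrand and Rothvoss (2025), are parameterized by the magnitude of matrix entries.

We borrow several ideas. The exchange of moves imitates the collapse of Arthur–Merlin games (Babai, 1985). There the number of repetitions grows with the length of the player's message, whereas we need it to be constant. Generalization from short descriptions is due to Littlestone and Warmuth (1986). Shapes of parametric polyhedra were studied by Kannan, Lovász and Scarf (1990). Section 5 uses the hashing protocol of Goldwasser and Sipser (1986). The term "games against nature" is due to Papadimitriou (1985).

### Basic definitions and notation

A finite measure $\mu$ on $\mathbb R^r$ is *log-concave* if
$$\mu((1-\lambda)S+\lambda S')\ge\mu(S)^{1-\lambda}\mu(S')^\lambda$$
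for all compact $S,S'$ and $0<\lambda<1$. The inequality then holds for convex sets as well. Gaussian measures and Lebesgue measure on a convex body are examples. The class is closed under products and under restriction to convex sets (Prékopa, 1973; Borell, 1974).

A finite measure has *type $q$* if it is the restriction, to a convex set $C\subseteq\mathbb R^r\times\mathbb R^q$, of the product of a log-concave measure and the counting measure on $\mathbb Z^q$. The dimension $r\ge0$ is arbitrary. A random vector has type $q$ if it is an affine image of a point drawn from a probability measure of type $q$. Independent vectors of types $q$ and $q'$ jointly have type $q+q'$.

For the induction we need a slightly more general problem. A *stochastic program* has $s$ systems $A^jx\le b^j$ with rational rewards $r_j\in[0,1]$, where $b=(b^1,\dots,b^s)=\xi_1+\dots+\xi_T$. The matrices are integral, and each polyhedron
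$$P^j_b:=\{x:A^jx\le b^j\}$$
is bounded for all $b$. The *payoff* of $x$ is the largest reward of a system that $x$ satisfies, or $0$ if there is none. We write $\mathrm{opt}$ for the supremum of the expected payoff over all policies. All blocks $x_t$ are non-empty, so $T<n$. This model includes objective functions: a non-decreasing utility of $cx$ with values in $[0,1]$ is represented, up to $\varepsilon$, by $\lceil1/\varepsilon\rceil$ systems with an additional row $cx\ge\gamma_j$.

Our algorithms draw independent samples of the $\xi_t$. They only add samples and round the sums down. We let $L$ bound the binary size of the matrices, the rewards and each rounded sum. Integer programs with $d$ variables are solved in time $2^{\mathrm{poly}(d)}$ times a fixed polynomial (Lenstra, 1983).

A *parametric polytope* is a family $X_y=\{x\in\mathbb R^d:(y,x)\in P\}$ of bounded sets, where $P$ is a polyhedron. It satisfies
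$$(1-\lambda)X_y+\lambda X_{y'}\subseteq X_{(1-\lambda)y+\lambda y'}. \tag{3}$$
For $d=1$ we speak of a *parametric interval*.

In Sections 2 and 3, the constants hidden in $O(\cdot)$ are computable from $q$, $d$ and $l$. They never depend on $r$ or on the polyhedra.

## 2 Flatness theorem and log-concave measures

For a bounded convex set $K$, let $w_c(K):=\sup_Kcx-\inf_Kcx$. The *lattice width* $w(K)$ is the infimum of $w_c(K)$ over non-zero integral $c$.

**Theorem 2.1** (Flatness theorem; see Kannan and Lovász, 1988). *There is a non-decreasing integer function $\omega(d)=O(d^2)$ such that every convex body in $\mathbb R^d$ of lattice width at least $\omega(d)$ contains an integral point.*

The statement also applies to rational polytopes of lower dimension, since their lattice width is $0$. We use it first to compare sums with integrals.

**Lemma 2.2.** *For $0<\theta\le1/2$ there is a number $W=O(1/\theta)$ with the following property. If $F\subseteq\mathbb R^q$ is bounded and convex with $w(F)\ge W$, then*
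$$\bigl|\,|G\cap\mathbb Z^q|-\operatorname{vol}G\,\bigr|\le\theta\operatorname{vol}F\quad\text{for all convex }G\subseteq F.$$
*Moreover, $F$ contains a convex body $\Gamma$ of volume $1$ whose integral translates have disjoint interiors.*

*Proof.* A bounded convex set of positive lattice width is full-dimensional. By John's theorem, $a+E\subseteq\overline F\subseteq a+qE$ for some point $a$ and some ellipsoid $E$ centered at $0$. Put $\lambda:=q\,\omega(q)/W$, and take $W$ so large that $\lambda<1$.

By Theorem 2.1, every translate of $\lambda E$ contains an integral point. Hence the Voronoi cell $\Gamma_0$ of $\mathbb Z^q$, in the norm defined by $E$, lies in $\lambda E$. We take $\Gamma=a+\Gamma_0$.

The counting error comes from cells that meet $\partial G$, and these lie in $\partial G+2\lambda E$. By Steiner's formula and the monotonicity of mixed volumes, this set has volume at most $2((q+2\lambda)^q-q^q)\operatorname{vol}E=O(\lambda)\operatorname{vol}F$. ∎

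Let $\nu$ have type $q$ on a bounded convex set $C$. We call a convex subset $C'$ *$\eta$-regular* if it carries a log-concave measure $\nu'$ such that

- **(R1)** $|\nu(S)-\nu'(S)|\le\eta\,\nu'(C')$ for all convex $S\subseteq C'$;
- **(R2)** $\int_{C'}\varphi\,d\nu\le2^{q+2}\int_{C'}\varphi\,d\nu'$ for all concave $\varphi\ge0$ on $C'$.

**Lemma 2.3.** *For $0<\eta\le1/2$, there are at most $\eta^{-O(1)}$ disjoint $\eta$-regular subsets that cover $C$ up to measure $\eta\,\nu(C)$.*

*Proof.* We use induction on $q$. For $q=0$, take $C'=C$ and $\nu'=\nu$. Let $q\ge1$ and $\nu(C)>0$, and let $\mu$ be the log-concave factor of $\nu$. Write $S_t$ for the section of a set $S$ at $t\in\mathbb R^q$.

The function $f(t):=\mu(C_t)$ is log-concave. Choose $t_0$ with $M:=f(t_0)\ge\frac12\sup f$, and put $F_j:=\{f\ge2^{-j}M\}$. Log-concavity gives
$$F_j-t_0\subseteq\tfrac ji\,(F_i-t_0)\qquad(1\le i\le j). \tag{4}$$
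Take $W$ from Lemma 2.2 with $\theta=\eta/4$.

*Case 1: $w(F_1)\ge W$.* We show that $C$ is regular, with $\nu'$ the product of $\mu$ and Lebesgue measure, restricted to $C$. For convex $S\subseteq C$, the function $g(t):=\mu(S_t)$ is log-concave and $g\le f\le2M$. Apply Lemma 2.2 to $G=\{g>\sigma\}$, taking $F=\{f>\sigma\}$ if $\sigma<M/2$ and $F=F_1$ otherwise. Integration over $\sigma$ yields
$$|\nu(S)-\nu'(S)|\le\theta\int f+\tfrac32M\theta\operatorname{vol}F_1\le4\theta\int f.$$
This is (R1).

For (R2), let $S=\{\varphi>\sigma\}$ and $S'=\{\varphi>\sigma/2\}$, so that $\frac12(S+C)\subseteq S'$. For $t\in\mathbb Z^q$ and $t'\in\Gamma\subseteq F_1$ we have
$$\mu(S'_{(t+t')/2})\ge\sqrt{g(t)f(t')}\ge g(t)/2.$$
The sets $\frac12(t+\Gamma)$ have volume $2^{-q}$ and disjoint interiors. Thus $\nu(S)\le2^{q+1}\nu'(S')$, and integration over $\sigma$ gives (R2).

*Case 2: $w(F_1)<W$.* We claim that some $F_j$ has lattice width $O(W\log(1/\eta))$ and carries all but $\eta/2$ of the mass of $\nu$. If all $F_j$ have width less than $W$, any large $j$ will do.

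Otherwise, let $i\ge2$ be minimal with $w(F_i)\ge W$. Lemma 2.2 gives $\nu(C)\ge2^{-i-1}M\operatorname{vol}F_i$. By that lemma and (4), the integral points of $F_{i+e+1}\setminus F_{i+e}$ carry mass at most
$$2^{-i-e}M\cdot2(e+2)^q\operatorname{vol}F_i\le2^{2-e}(e+2)^q\,\nu(C).$$
The sum over $e\ge e_0$ is at most $\eta\nu(C)/2$ for some $e_0=O(\log(1/\eta))$. Comparing with $F_{i-1}$ in (4) gives $w(F_{i+e_0})<(e_0+2)W$. This proves the claim.

The integral points of this $F_j$ lie on $\eta^{-O(1)}$ parallel lattice hyperplanes. Over each of them, $\nu$ has type $q-1$ after a unimodular change of coordinates. We apply the induction hypothesis there with $\eta/2$. ∎

## 3 Shapes of a parametric polytope

Let $K$ be an ellipsoid centered at $0$, possibly of lower dimension, and write $h_K(c):=\max_Kcx$. We say that a polytope $X$ has *shape $K$ up to $R$* if
$$K\subseteq X-X\subseteq RK.$$
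Two such polytopes have the same width in every direction, up to the factor $R$.

Throughout this section, $X_y\subseteq\mathbb R^d$ is a parametric polytope and $\Delta_y:=X_y-X_y$. By (3), $w_c(X_y)$ is concave in $y$, and the set $\{y:K\subseteq\Delta_y\}$ is convex. Under a log-concave measure there is essentially one shape.

**Lemma 3.1.** *Let $\nu'$ be a log-concave probability measure on a bounded convex set on which $X_y\ne\emptyset$. There is an ellipsoid $E$ such that, for all $\lambda>0$ and all $c$,*
$$\nu'\{y:\lambda E\not\subseteq\Delta_y\}\le d^2\lambda\qquad\text{and}\qquad\int w_c(X_y)\,d\nu'\le O(1)\,h_E(c).$$

*Proof.* The relative interior of the support of $\nu'$ has full measure. On it, all $\Delta_y$ span the same subspace, by (3). We may assume that this subspace is $\mathbb R^d$ with $d\ge1$.

The function $g(v):=\nu'\{y:v\in\Delta_y\}$ is even and log-concave, and $g(0)=1$. The set $\{g\ge1/2\}$ is a bounded convex neighborhood of $0$. By John's theorem, we can choose coordinates in which it lies between the unit ball $E$ and $2dE$.

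For $\lambda\le1/d$, log-concavity gives $g(d\lambda e_i)\ge2^{-d\lambda}\ge1-d\lambda$. The convex hull of the points $\pm d\lambda e_i$ contains $\lambda E$. This proves the first assertion, which is trivial for larger $\lambda$.

Log-concavity also gives $g(v)\le2^{-\|v\|/(3d)}$ for $\|v\|\ge3d$. Hence the mean volume of $\Delta_y$, which equals $\int g$, is $O(1)$. With probability at least $1/2$, the body $\Delta_y$ therefore contains $E/(4d^2)$ and has volume $O(1)$. In that case it lies in $\kappa E$ for some $\kappa=O(1)$.

For a unit vector $c$, the function $\sigma\mapsto\nu'\{w_c(X_y)\ge2\kappa\sigma\}$ is log-concave. It equals $1$ at $\sigma=0$ and is at most $1/2$ at $\sigma=1$. So it is at most $2^{-\sigma}$ for $\sigma\ge1$, and the mean of $w_c(X_y)$ is at most $4\kappa$. ∎

**Lemma 3.2.** *Let $\nu$ have type $q$ on a bounded convex set $C$ on which $X_y\ne\emptyset$, and let $0<\eta\le1/2$. For some $R=\eta^{-O(1)}$, there are at most $R$ disjoint convex sets $C_j\subseteq C$ and ellipsoids $K_j$ such that*

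*(a) outside a set of measure $\eta\nu(C)$, each $y$ lies in some $C_j$, and $X_y$ has shape $K_j$ up to $R$;*

*(b) $\int_{C_j}w_c(X_y)\,d\nu\le R\,h_{K_j}(c)\,\nu(C_j)$ for all $j$ and $c$.*

*Proof.* Take the $(\eta/8)$-regular sets $C_j$ of Lemma 2.3, omitting those of measure zero. By (R1), the corresponding measure satisfies $\nu'(C_j)\le\frac{16}{15}\nu(C_j)$. Apply Lemma 3.1 to its normalization, and put $K_j:=\frac{\eta}{8d^2}E$.

We use (R1) for $C_j$ and for the convex set $\{y\in C_j:K_j\subseteq\Delta_y\}$. It shows that this inclusion fails on $\nu$-measure at most $\frac38\eta\,\nu'(C_j)\le\frac12\eta\,\nu(C_j)$.

By (R2), we have $\int_{C_j}w_c(X_y)\,d\nu\le O(1)h_E(c)\nu(C_j)$, which gives (b). Apply Markov's inequality to the coordinate functionals of $E$ and to a basis of the functionals vanishing on $E$. It gives $\Delta_y\subseteq O(1/\eta)E$ outside measure $\frac14\eta\,\nu(C_j)$. The three exceptional sets together have measure less than $\eta\nu(C)$. ∎

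A recursive algorithm branches on an integer $t_1$ in a short interval, then on an integer $t_2$ in an interval that depends on $t_1$, and so on. We need to control all polytopes reached in this way.

Let $I^a(y,t_1,\dots,t_{a-1})$, $a=1,\dots,l$, be parametric intervals, and let $X_{y,t}\subseteq\mathbb R^d$ be a parametric polytope. We call $t\in\mathbb Z^l$ *$H$-admissible* for $y$ if $X_{y,t}\neq\emptyset$ and, for each $a$, the interval $I^a(y,t_1,\dots,t_{a-1})$ contains $t_a$ and has length at most $H$.

**Theorem 3.3.** *Let $H\ge2$ and $0<\eta\le1/2$. There is an integer $R=(H/\eta)^{O(1)}$, depending only on $q,d,l,H,\eta$, with the following property. If $y$ is a random vector of type $q$, then there is a list of at most $R$ ellipsoids such that, with probability at least $1-\eta$, every $X_{y,t}$ with $H$-admissible $t$ has a shape from the list, up to $R$.*

*Proof.* We pull the families back along the affine map that defines $y$, and discard a tail of probability $\eta/2$. It then suffices to treat a measure $\nu$ of type $q$ on a bounded convex set $C$, allowing exceptions of measure $\eta\nu(C)$.

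We use induction on $l$, for all $q$ simultaneously. For $l=0$, restrict $C$ to $\{X_y\ne\emptyset\}$ and use Lemma 3.2.

For $l\ge1$, restrict $C$ to $\{I^1(y)\ne\emptyset\}$ and apply Lemma 3.2 to $I^1$ with $\eta/2$. We obtain a constant $R'$, sets $C_j$ and intervals $K_j=[-k_j,k_j]$. If $k_j>H$, then no non-exceptional $y\in C_j$ has an admissible vector.

If $k_j\le H$, consider the convex set
$$\{(y,t_1):y\in C_j,\ t_1\in I^1(y)\}.$$
The product of $\nu$ and the counting measure has type $q+1$ on this set. By (b), its mass is at most $(R'H+1)\nu(C_j)$. We apply the induction hypothesis to it, with the intervals $I^2,\dots,I^l$ and the error $\eta/(2R'H+2)$. The points $y$ that occur in an exceptional pair have measure at most $\eta\nu(C_j)/2$. The union of the resulting lists is as required. ∎

*Remark.* Eisenbrand and Shmonin (2008) cover *all* right-hand sides with $O(m^{2n}\phi^{n-1})$ width directions, where $\phi$ bounds the size of a column of $A$. Theorem 3.3 gives up an $\eta$-fraction of the right-hand sides and a bounded factor in the width. In return, its bound involves neither $m$ nor $\phi$. We shall never have to compute the list.

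## 4 Compression theorem and stochastic integer programming

An integral point $z^*$ of a polytope may need many bits to describe. The next lemma finds an integral point with a short description, about which $z^*$ can be reflected without leaving the polytope.

**Lemma 4.1.** *Let $Y_1,\dots,Y_k\subseteq\mathbb R^d$ be rational polyhedra whose intersection $C$ is bounded and contains $z^*\in\mathbb Z^d$. There is a point $z\in C\cap\mathbb Z^d$ with $2z-z^*\in C$ that can be computed from a list of at most $2d^3$ of the $Y_i$ and $d^{O(1)}$ further bits.*

*Proof.* We use induction on $d$; the case $d=0$ is trivial. For $i=1,\dots,d$, compute a rational row $g_i\ne0$ that vanishes on $v_1,\dots,v_{i-1}$. Let $a_i$ minimize and $a_i'$ maximize $g_i$ over $C$, with ties broken lexicographically, and put $v_i:=a_i'-a_i$.

The points that beat $a_i$ in this ordering form a convex set disjoint from $C$. By Helly's theorem, $a_i$ is therefore the optimum over the intersection of at most $d$ of the polyhedra. The same holds for $a_i'$. Thus $2d^2$ polyhedra determine all these points.

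If $g_iv_i=0$ for some $i$, then $C$ lies in a known rational hyperplane containing $z^*$. We identify its integral points with $\mathbb Z^{d-1}$ and recurse. Otherwise, put
$$o:=\frac1{2d}\sum_i(a_i+a_i'),\qquad\Pi:=\frac1{2d}\sum_i[-v_i,v_i].$$
Then $o+\Pi$ is the average of the segments $[a_i,a_i']$, so it lies in $C$. Conversely, if $o+\sum\lambda_jv_j\in C$, then applying $g_i$ shows that $|\lambda_i|\le1+\sum_{j>i}|\lambda_j|$. Hence
$$o+\Pi\subseteq C\subseteq o+d2^{d+1}\Pi.$$

If $w(\Pi)<4\omega(d)$, compute a width direction of $\Pi$. Then $O(d)$ bits specify the lattice hyperplane with this normal that contains $z^*$, and we recurse in it.

Otherwise, $O(d^2)$ bits specify a rational point $\tilde z$ with $\tilde z-z^*\in\frac12\Pi$. By Theorem 2.1, we can compute an integral point $z\in\frac12(\tilde z+o)+\frac14\Pi$. Then $2z-z^*\in o+\Pi\subseteq C$. As the midpoint of two points of $C$, the point $z$ also lies in $C$. ∎

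We now consider $T=1$ and write the variables as $v=(z,x)\in\mathbb Z^p\times\mathbb Z^n$. The decision $z$ is taken before $b$ is known, and $x$ afterwards. Let $f(z,b)$ be the best payoff that can be reached from $z$ in scenario $b$. Let $b_1,\dots,b_k$ be independent copies of $b$, and put $\beta_i:=\lfloor b_i\rfloor$.

A *decoder of length $h$* is a deterministic algorithm. It receives the matrices, a list of $h$ of the vectors $\beta_i$, and $h$ bits, and it returns a point of $\mathbb Z^p$. We call its at most $(2k)^h$ outputs the *candidates*. In the next two theorems, $\mathrm{poly}$ denotes a polynomial that can be computed from $p$, $n$ and $q$.

**Theorem 4.2** (Compression theorem). *Let $b$ have type $q$, and let $0<\varepsilon\le1/2$. There are numbers $h,k_0\le\mathrm{poly}(s/\varepsilon)$ and a decoder of length $h$ such that, for $k\ge k_0$, the following holds with probability at least $1-\varepsilon$. For every $z^*\in\mathbb Z^p$, some candidate $z'$ satisfies*
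$$f(z',b_i)\ge f(z^*,b_i)\quad\text{for all but at most }\varepsilon k\text{ indices }i.$$
*The decoder runs in time $2^{\mathrm{poly}(s/\varepsilon)}$ times a fixed polynomial in $L$.*

*Proof.* We describe a process that knows $z^*$ and constructs $z'$. We then show that the decoder can repeat its computations from a short description. The process gradually turns second-stage variables into first-stage variables, each shared by many scenarios.

Write $\bar b:=b+\frac12\mathbf 1$. Since the matrices are integral, the polytopes $P^j_{b_i}$, $P^j_{\beta_i}$ and $P^j_{\bar\beta_i}$ have the same integral points.

*Constants.* Put $\omega:=\omega(n)$, $\rho:=\lceil2n/\varepsilon\rceil$, $N_0:=s$ and $H_0:=2$. For $l=0,\dots,n-1$, put $\eta_l:=\varepsilon/(4n\rho N_l)$. Let $R_l\ge H_l$ be a constant for Theorem 3.3 with the parameters $q,\ p+n,\ l,\ H_l,\ \eta_l$, and put
$$N_{l+1}:=\rho N_lR_l,\qquad H_{l+1}:=6\omega R_l+1.$$
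All these numbers are at most $\mathrm{poly}(s/\varepsilon)$.

*Cells.* The process grows a forest of *cells*, with one root for each system. A cell $G$ of depth $l$ consists of

- an index $j$, which we suppress in $P_b=P^j_b$;
- an integral $l\times n$ matrix $D$ that can be completed to a unimodular matrix;
- parametric intervals $I^a(b,t_1,\dots,t_{a-1})$, $a\le l$, that grow with $b$.

A child extends the data of its parent by one row and one interval. For $t\in\mathbb R^l$, put $\pi_t(z,x):=(z,Dx-t)$.

Every cell other than a root has its own integer variable $u_G$. We let $z_G\in\mathbb R^{p+l}$ consist of $z$ and the variables along the path to $G$. Each $u_G$ receives a value $u_G^*$ when it is created, and this defines $z_G^*$.

Initially, the samples with $f(z^*,b_i)>0$ are *active*. For each of them, fix a system and an integral solution $v_i=(z^*,x_i)$ that attain this payoff, and place $i$ in the corresponding root. We maintain the following invariant. An active sample $i$ in a cell $G$ of depth $l$ has a vector $t_i\in\mathbb Z^l$ such that

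1. $\pi_{t_i}(v_i)=z_G^*$;
2. for $a\le l$, we have $t_{ia}\in I^a(\bar\beta_i,t_{i1},\dots,t_{i,a-1})$, and the larger interval $I^a(\bar b_i,t_{i1},\dots,t_{i,a-1})$ has length at most $H_a$.

The process runs in rounds of three steps. If no sample is active, it returns $0$.

*Step 1: reflection.* Let $\mathbf z$ consist of $z$ and the variables on the paths to cells that hold active samples. For an active sample $i$ in $G$, let
$$Y_i:=\{\mathbf z:z_G\in\pi_{t_i}(P_{\beta_i})\}.$$
The intersection of these polyhedra is bounded and contains $\mathbf z^*$. Let $\mathbf z'$ be the point given by Lemma 4.1. For each cell $G$ with an active sample, define
$$M(b,t):=\{v\in P_b:\ 2z_G'-\pi_t(v)\in\pi_t(P_b)\}.$$
This is a parametric polytope in $(b,t)$, and it grows with $b$. Lemma 4.1 gives
$$v_i\in M(\beta_i,t_i). \tag{5}$$

*Step 2: test.* For an active sample $i$ in $G$, the polytope
$$\Phi_i:=\{v\in P_{\bar\beta_i}:\pi_{t_i}(v)=z_G'\}$$
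is non-empty. Call $i$ *served* if $\Phi_i$ contains an integral point. In that case $f(z',b_i)\ge f(z^*,b_i)$. A sample at depth $n$ is always served, because $D$ is then unimodular. If at most $\varepsilon k/2$ active samples are unserved, return $z'$.

*Step 3: branching.* Consider each cell $G$, of depth $l<n$, that holds unserved samples. Apply Theorem 3.3 to the random vector $\bar b$, the intervals of $G$ and the family $M$, with $H_l$ and $\eta_l$. We obtain at most $R_l$ shapes and an exceptional set $\mathcal E(G,z_G')$ of right-hand sides, of probability at most $\eta_l$. These choices are fixed in advance for each of the countably many possible pairs $(G,z'_G)$.

Deactivate the unserved samples of $G$ that lie in the exceptional set. Group the other unserved samples by the shape of $M(\bar b_i,t_i)$. This is possible because $t_i$ is $H_l$-admissible for $\bar b_i$. We shall move each group to a new child of $G$.

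Choose a member $o$ of the group, and put $M_o:=M(\bar\beta_o,t_o)$. The integral solutions of $\pi_{t_o}(v)=z'_G$ form an affine lattice of rank $n-l$, and $\Phi_o$ misses it. By Theorem 2.1, there is an integral row $c$ such that $cx$ has width at most $\omega$ on $\Phi_o$. We choose $c$ primitive on $\mathbb Z^n\cap\ker D$. Then $D$ with the additional row $c$ can still be completed to a unimodular matrix.

Suppose that $v,v'\in M_o$ have the same image under $\pi_{t_o}$. By the definition of $M$, there is a point $\tilde v\in P_{\bar\beta_o}$ such that $\frac12(v+\tilde v)$ and $\frac12(v'+\tilde v)$ both lie in $\Phi_o$. Hence
$$\max\{cx:(z,x)\in M_o-M_o,\ \pi_0(z,x)=0\}\le2\omega.$$
Linear programming duality gives a rational row $g$ of multipliers for the equations, such that
$$\psi_t(z,x):=cx-g\,\pi_t(z,x)$$
has width at most $2\omega$ on all of $M_o$.

This bound passes to the whole group. By (3) and (5),
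$$\tfrac23v_o+\tfrac13M(\beta_o+\tfrac32\mathbf 1,t_o)\subseteq M_o.$$
Since $\bar b_o\le\beta_o+\frac32\mathbf 1$, the width of $\psi_t$ on $M(\bar b_o,t_o)$ is at most $6\omega$. All members $i$ of the group share a shape, so the width on $M(\bar b_i,t_i)$ is at most $6\omega R_l$.

The child receives the row $c$ and the interval
$$I^{l+1}(b,t):=\psi_t(M(b,t))+[0,1].$$
Its variable receives the value $u^*:=\lfloor gz_G^*\rfloor$. For each member $i$, we append the entry $cx_i-u^*$ to $t_i$. This entry equals $\psi_{t_i}(v_i)+gz_G^*-\lfloor gz_G^*\rfloor$. By (5) and the width bound, the invariant is preserved.

*Termination.* In every round but the last, more than $\varepsilon k/2$ samples of depth less than $n$ move down or are deactivated. This happens at most $n$ times to each sample. So there are at most $\rho$ rounds, and at most $N_l$ cells of depth $l$.

*The description.* By the invariant, $t_i$ can be recovered from $\beta_i$, the cell of $i$, and $n\lceil\log_2(H_n+1)\rceil$ bits. Step 1 uses $\mathrm{poly}(s/\varepsilon)$ samples and bits, including the bits that name the variables in use. Each new cell is computed from its parent, from $z'_G$ and from one sample $o$.

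Thus all pairs $(G,z'_G)$, and the output, are computed from $h\le\mathrm{poly}(s/\varepsilon)$ samples and bits. This computation is the decoder. It needs neither $z^*$ nor the shapes nor the exceptional sets. It returns $0$ if a step fails or if the bounds on rounds and cells are exceeded. We take $h$ at least as large as the number of pairs.

The decoder solves $\mathrm{poly}(s/\varepsilon)$ linear programs, integer programs and lattice problems, each in dimension $\mathrm{poly}(s/\varepsilon)$. Each of them multiplies the size of the numbers by at most $\mathrm{poly}(s/\varepsilon)$. This gives the time bound.

*The probability.* Fix $h$ indices and $h$ bits, and condition on the samples with these indices. The decoded pairs $(G,z_G')$ are now fixed, and the other samples are independent of them. Put $\eta:=\min_l\eta_l$, and assume $h\le\eta k/2$. By Hoeffding's inequality, a given exceptional set of depth $l$ contains more than $2\eta_lk$ samples with probability at most $e^{-\eta^2k/2}$.

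The union bound over all descriptions and pairs gives $(2k)^hh\,e^{-\eta^2k/2}$. This is at most $\varepsilon$ for all $k\ge k_0$, with a suitable $k_0\le\mathrm{poly}(s/\varepsilon)$. Outside this event, and for every $z^*$, the process deactivates at most
$$\rho\sum_{l<n}N_l\cdot2\eta_lk=\varepsilon k/2$$
samples. At most $\varepsilon k/2$ further samples are unserved at the end. ∎

Put $F(z):=\mathbb Ef(z,b)$ and $\widehat F(z):=\frac1k\sum_if(z,b_i)$. We can now show that seeing the sample in advance is of almost no help.

**Theorem 4.3.** *Let $b$ have type $q$, and let $0<\varepsilon\le1/2$. From $k\le\mathrm{poly}(s/\varepsilon)$ samples, where $k$ depends only on $p,n,q,s,\varepsilon$, one can compute a point $\hat z$ with*
$$\mathbb E\,F(\hat z)\ \ge\ \mathbb E\max_{z\in\mathbb Z^p}\widehat F(z)-\varepsilon.$$
*The running time is $2^{\mathrm{poly}(s/\varepsilon)}$ times a fixed polynomial in $L$.*

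*Proof.* Apply Theorem 4.2 with $\varepsilon/4$. Evaluate $\widehat F$ at all candidates by integer programming, and let $\hat z$ be the best one. With probability at least $1-\varepsilon/4$, we have $\widehat F(\hat z)\ge\max\widehat F-\varepsilon/4$.

Each candidate depends on at most $h$ samples. Take $k\ge8h/\varepsilon$. By Hoeffding's inequality, the probability that some candidate $z$ has $\widehat F(z)>F(z)+\varepsilon/4$ is at most $(2k)^he^{-\varepsilon^2k/32}$. This is at most $\varepsilon/4$ for a suitable polynomial $k$. All values lie in $[0,1]$, so the four errors add up to at most $\varepsilon$. ∎

### Several stages

A *scenario tree* with branching numbers $k_1,\dots,k_T$ is a rooted tree in which each node of depth $t-1$ has $k_t$ children. Each of these children carries an independent sample of $\xi_t$. Assign an integral vector $x_t$ to each node of depth $t$. Every leaf then determines a right-hand side, a point $x$ and a payoff. Let $\widehat{\mathrm{opt}}$ be the maximum, over all assignments, of the average payoff at the leaves.

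**Theorem 4.4.** *Consider a stochastic program with $n$ variables in total, $s$ bounded systems, and independent increments of type $q$. Let $0<\varepsilon\le1/2$. There are branching numbers, computable from $q$, $s$, $\varepsilon$ and the block sizes alone, such that*
$$\mathrm{opt}\le\mathbb E\,\widehat{\mathrm{opt}}\le\mathrm{opt}+\varepsilon.$$
*There is also a randomized policy with expected payoff at least $\mathbb E\,\widehat{\mathrm{opt}}-\varepsilon$. Given samples, both $\widehat{\mathrm{opt}}$ and the decisions of this policy can be computed in time $f(n,q,s,\varepsilon)$ times a fixed polynomial in $L$, for a computable function $f$.*

*Proof.* Any policy defines an assignment on the tree with the same expected payoff. This gives the first inequality. The second follows from the existence of the stated policy.

To compute $\widehat{\mathrm{opt}}$, enumerate which system, if any, is to hold at each leaf. Each choice gives an integer program whose number of variables is bounded in terms of $n,q,s,\varepsilon$.

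We construct the policy by induction on $T$. For $T=1$, take $x_0$ from Theorem 4.3 and choose $x_1$ optimally. Let $T\ge2$, and call the program $\mathcal P$. Let $k$ be the sample size of Theorem 4.3 for the last two blocks and the error $\varepsilon/2$.

We define a program $\mathcal P'$ with $T-1$ increments. It agrees with $\mathcal P$ up to the decision $x_{T-2}$. Then it reveals $\xi_{T-1}$ together with $k$ independent copies $\xi_T^1,\dots,\xi_T^k$ of $\xi_T$. Its last decision is $(x_{T-1},x_T^1,\dots,x_T^k)$.

It has one system for each non-zero tuple $(j_1,\dots,j_k)\in\{0,\dots,s\}^k$. This system requires the $i$-th copy to satisfy system $j_i$ of $\mathcal P$, or requires $x_T^i=0$ if $j_i=0$. Its reward is $\frac1k\sum_ir_{j_i}$, where $r_0=0$. These systems are bounded, and the increments of $\mathcal P'$ are independent and have type $(k+1)q$. So the induction hypothesis applies to $\mathcal P'$, and we use it with $\varepsilon/2$.

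A scenario tree for $\mathcal P'$ is a scenario tree for $\mathcal P$ with $k_T=k$, and the two have the same optimum. We thus obtain branching numbers, and a policy for $\mathcal P'$ with expected payoff at least $\mathbb E\,\widehat{\mathrm{opt}}-\varepsilon/2$.

In $\mathcal P$, we follow this policy for $x_0,\dots,x_{T-2}$. Condition on these decisions and on $\xi_1,\dots,\xi_{T-1}$. What remains of $\mathcal P$ is a program with one increment, whose right-hand side is a translate of $\xi_T$. In the notation for that program, the conditional expected payoff in $\mathcal P'$ is at most $\mathbb E\max\widehat F$. We choose $x_{T-1}$ by Theorem 4.3, using our own samples, and then choose $x_T$ optimally. This loses at most another $\varepsilon/2$. ∎

Averaging over $O(\varepsilon^{-2}\log(1/\gamma))$ independent trees determines $\mathrm{opt}$ within $2\varepsilon$, with probability at least $1-\gamma$.

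For the sentence (1), let $y_t$ be uniform on the integral points of $Q_t$. In fixed dimension, such points can be sampled by bisection and Barvinok's counting algorithm. If (1) is true, then $\mathrm{opt}=1$, and Theorem 4.4 gives the strategy promised in the introduction.

## 5 Alternating maxima and sums

We now turn the additive guarantee into a multiplicative one. Let $P\subseteq\mathbb R^d$ be a rational polytope, and let $\mathrm{val}$ be the number (2). Any pattern of maxima and sums takes this form after inserting variables that are fixed to $0$.

**Theorem 5.1.** *For fixed $d$ and $\varepsilon>0$, there is a randomized polynomial algorithm that computes $\mathrm{val}$ within a factor $1\pm\varepsilon$, with probability at least $2/3$.*

Suppose, for example, that nature draws $(y_1,\dots,y_T)$ uniformly from the integral points of one polytope and reveals the blocks in turn. The best success probability is then a number of the form (2), divided by the number of these points. In fixed total dimension, the theorem therefore covers dependent moves and exponentially small probabilities.

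A *history* of length $t$ is an integral vector $h=(x_0,y_1,\dots,y_t,x_t)$. Put
$$V_T:=\mathbf 1_P,\qquad V_{t-1}(h):=\sum_y\max_xV_t(h,y,x),$$
so that $\mathrm{val}=\max V_0$.

Fix a small rational $\delta>0$. A *menu* $\Theta$ is a finite set of integer powers of $1+\delta$ that contains $1$. Define $V_t^\Theta$ by the same recursion, but round each sum down to an element of $\Theta\cup\{0\}$.

**Lemma 5.2.** *There is a menu $\Theta$, of cardinality bounded by a computable function of $d$ and $\delta$, with $\max V_0^\Theta\ge(1-2T\delta)\,\mathrm{val}$. For fixed $d$ and $\delta$, its exponents are polynomially bounded.*

*Proof.* Divide $P\cap\mathbb Z^d$ into its $J\le T^d$ non-empty residue classes modulo $T$. For a class $S$, let $S_t\subseteq S$ be a largest set of points that share their history of length $t-1$ and have distinct blocks $y_t$.

For $f_t\in S_t$, the average $\frac1T(f_1+\dots+f_T)$ is an integral point of $P$. Its history of length $t$ depends only on $f_1,\dots,f_t$. Once $f_1,\dots,f_{t-1}$ are fixed, different $f_t$ give different $y_t$. Therefore
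$$|S_1|\cdots|S_T|\le\mathrm{val}. \tag{6}$$

For a history $h$ of length $t$, let $U(h)$ be the sum of $|S_{t+1}|\cdots|S_T|$ over all classes $S$ that contain an extension of $h$. Backward induction gives $V_t(h)\le U(h)$. The function $U$ takes at most $(T+1)2^J$ values. For each positive value $U$, include in $\Theta$ the powers of $1+\delta$ in $[\delta U/(2J),U]$. Rounding a number $v\in[0,U(h)]$ then loses at most $\delta v+\delta U(h)/J$.

Consider the tree of histories of an optimal strategy. On each level, the values $V_t(h)$ sum to $\mathrm{val}$. At most $|S_1|\cdots|S_t|$ histories on level $t$ extend to a point of $S$. By (6), the values $U(h)$ on that level sum to at most $J\cdot\mathrm{val}$. Each level therefore loses at most $2\delta\,\mathrm{val}$. ∎

*Proof of Theorem 5.1.* A *test* is a stochastic program with all rewards equal to $1$, in whose right-hand side a history enters affinely. We confine all its variables to a sufficiently large box. Its matrices may be drawn at random beforehand, so its optimum is a random variable.

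Tests can be run side by side with independent noise, accepting according to a monotone Boolean function of their outcomes. The result is again a test. Its optimum is the multilinear extension of that function, evaluated at the individual optima. This follows by backward induction: monotonicity handles the decisions, and multilinearity handles the noise. If the matrices are independent, the same formula holds for expected optima.

Fix a menu $\Theta=\{\theta_1<\dots<\theta_g\}$, and put $\sigma_t:=(1-\delta)^{2(T-t)}$. For all $t$, $\theta\in\Theta$ and $\gamma>0$, we construct a test with two properties:

- if $V_t^\Theta(h)\ge\theta$, its expected optimum is at least $1-\gamma$;
- if $V_t(h)<\sigma_t\theta$, its optimum is always at most $\gamma$.

Its numbers of variables and systems, and the types of its increments, will be bounded in terms of $d,\delta,g,\gamma$.

For $t=T$, test whether $h\in P$ if $\theta\le1$, and reject otherwise. Suppose that tests for length $t$ are available. For a history $h$ of length $t-1$, put
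$$n_i^\Theta:=|\{y:\max_xV_t^\Theta(h,y,x)\ge\theta_i\}|,\qquad n_i:=|\{y:\max_xV_t(h,y,x)\ge\sigma_t\theta_i\}|.$$

We first build a *counting test* that separates $n_i^\Theta\ge N$ from $n_i\le(1-\delta)N$, for an integer $N\ge1$. Take a prime $M\ge100N/\delta^2$ that exceeds all coordinate differences in $P$; it can be found in randomized polynomial time. Put $K:=\lfloor\delta M/N\rfloor$. Draw a row $\alpha$ uniformly modulo $M$, as part of the matrix.

Nature draws $\zeta$ uniformly from $\{0,\dots,M-1\}$. The player must then choose integral $y,x,u$ with
$$0\le\alpha y+\zeta-Mu\le K-1,$$
and pass the test for $(h,y,x)$ and $\theta_i$, with error $\delta^2/100$.

For each $\alpha$, a given $y$ is available with probability $K/M$. For random $\alpha$, these events are pairwise independent over the $y$ that occur in $P$. Moreover, $\delta-\delta^2/100\le NK/M\le\delta$.

If $n_i^\Theta\ge N$, inclusion–exclusion over $N$ suitable vectors $y$ shows that the expected optimum is at least $\delta-0.52\,\delta^2$. If $n_i\le(1-\delta)N$, the union bound shows that the optimum is at most $\delta-0.99\,\delta^2$. A threshold vote among constantly many independent copies makes both errors as small as we wish.

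Now put $\theta_0:=0$ and $d_i:=\theta_i-\theta_{i-1}$. Then
$$V_{t-1}^\Theta(h)\le\sum_id_in_i^\Theta,\qquad V_{t-1}(h)\ge\sigma_t\sum_id_in_i.$$
For each $i$ and each $e=1,\dots,\lceil g/\delta\rceil$, run the counting test with $N=\lceil e\delta\theta/(gd_i)\rceil$. Choose the errors so that they sum to at most $\gamma$. Accept if at least $(1-\delta)g/\delta$ of these tests accept.

If $V_{t-1}^\Theta(h)\ge\theta$, then at least $g/\delta-g$ pairs $(i,e)$ have $n_i^\Theta\ge N$. If $V_{t-1}(h)<\sigma_{t-1}\theta$, then $\sum_id_in_i<(1-\delta)^2\theta$, so fewer than $(1-\delta)g/\delta$ pairs have $n_i>(1-\delta)N$. This completes the construction.

Finally, take $t=0$ and $\gamma=1/100$, and let the player choose $x_0$. There are polynomially many menus within the bounds of Lemma 5.2. For each of them and each $\theta\in\Theta$, use Theorem 4.4 to estimate the optimum of the test within $1/10$. Repeat often enough that all estimates are correct with probability at least $0.9$. Return the largest $\theta$ whose estimate exceeds $1/2$, or $0$ if there is none.

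If the estimates are correct, the output is at most $\mathrm{val}/\sigma_0$. If $\mathrm{val}>0$, consider the menu of Lemma 5.2 and $\theta=\max V_0^\Theta$. By Markov's inequality, the optimum of its test is at least $0.9$ with probability at least $0.9$. In that case the output is at least $(1-2T\delta)\,\mathrm{val}$. It remains to choose $\delta$ small in terms of $\varepsilon/T$. ∎

## 6 Lower bounds

The first part of the next theorem adapts the reduction of Nguyen and Pak (2017a), who select constraints by points in convex position.

**Theorem 6.1.** *Let $T=s=1$, with one variable in each stage.*

*(a) It is NP-hard to approximate $\mathrm{opt}$ within an inverse polynomial additive error, even if $b$ is an affine image of a uniformly random integral point of a rectangle.*

*(b) For some constant $\varepsilon_0>0$, it is NP-hard to approximate $\mathrm{opt}$ within $\varepsilon_0$ if $b$ is uniform on an explicit list of vectors.*

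*Proof.* Write $\|\cdot\|$ for the distance to the nearest integer.

(a) Given rationals $\alpha_1,\dots,\alpha_N\in[0,1]$ and $0\le\gamma<1/2$, and an integer $Z\ge1$, it is NP-complete to decide whether some integer $z\in[1,Z]$ has $\|\alpha_iz\|\le\gamma$ for all $i$ (Lagarias, 1985). Let $y$ be uniform on $\{1,\dots,N\}\times\{1,\dots,N^2\}$. Consider, after clearing denominators, the system
$$1\le z\le Z,\qquad0\le x\le Z,\qquad|\alpha_iz-x|\le\gamma+Z(y_2-2iy_1+i^2)\quad(i\le N).$$
The bracket equals $(y_2-y_1^2)+(y_1-i)^2$. So the system is infeasible if $y_2<y_1^2$, and it is feasible for every $z\in[1,Z]$ if $y_2>y_1^2$. If $y_2=y_1^2$, it is feasible exactly when $\|\alpha_{y_1}z\|\le\gamma$. An error below $1/(2N^3)$ therefore decides the problem.

(b) Given a graph with vertices $1,\dots,N$ and edge set $E$, let $0\le z\le100^N$ and $\vartheta_v:=z/100^v$. For each edge $uv$, make three scenarios, which impose respectively
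$$\|2\vartheta_u\|\le\tfrac1{10},\qquad\|2\vartheta_v\|\le\tfrac1{10},\qquad\|\vartheta_u+\vartheta_v-\tfrac12\|\le\tfrac1{10}.$$
Each condition is a pair of inequalities in $z$ and $x$. All pairs go into one matrix, and a scenario disables the other pairs by large right-hand sides.

Given $z$, split the vertices according to whether $\vartheta_v$ is closer to $0$ or to $1/2$ modulo $1$. All three conditions of an edge can hold only if the edge is cut. Conversely, encode a cut by the digits $0$ and $50$ of $z$ in base $100$. This satisfies all vertex conditions and the conditions of all cut edges. Hence
$$\mathrm{opt}=\frac{2|E|+\mathrm{maxcut}}{3|E|}.$$
Maximum cut is NP-hard to approximate within some constant factor (Håstad, 2001), and $\mathrm{maxcut}\ge|E|/2$. This gives (b). ∎

Part (a) shows that the running times in Theorems 4.4 and 5.1 cannot be made polynomial in $1/\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Part (b) shows that some hypothesis on the distribution is needed.

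*Remark.* The sample averages in Theorem 4.3 need not be uniformly accurate, and an optimal solution of the sampled problem can be poor. Let $\xi$ be uniform on $[0,1]$, and consider the constraints $0\le x\le2^N$ and
$$|2^i\xi-x|\le\tfrac14+2^N(z_2-2iz_1+i^2)\qquad(i\le N),$$
with $z$ in a large box. The decisions $z=(i,i^2)$ succeed on independent events of probability $1/2$, whereas $z=(1,2)$ always succeeds. If $N$ is much larger than $2^k$, then with high probability some decision $(i,i^2)$ succeeds on all $k$ samples. This is why the algorithm chooses only among the candidates.
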